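Claude

*Autonomous unpublished manuscript*

A SHORT PROOF OF APEX DUALITY FOR CONSTRAINED OPTIMIZATION

**Abstract**

Duffin, Karney and Prisman proved that if the Apex dual of a differentiable convex program on $R^n$ is feasible, then the program, its Lagrangian dual and its Apex dual have a common value, which the program attains if it is consistent. We give a short, self-contained proof by elementary calculus. A single least squares problem supplies a multiplier, and the equality of the values and the attainment follow together. For functions with restricted domains, we show that further hypotheses are needed, and we extend the proof to lower semicontinuous functions, provided either that subgradients are admitted or that the functions are steep at the boundaries of their domains.

## 1. Introduction

The Apex dual bounds the value of a convex program from below by the height at which $n+1$ tangent planes of a Lagrangian meet. It was introduced by Duffin [5] for unconstrained problems and extended to constrained problems by Duffin, Karney and Prisman [6]. Their main result [6, Theorem 4.4] is that one feasible solution of this dual is enough to rule out both an Apex and a Lagrangian duality gap, and to make the primal value attained.

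The proof in [6], which is the only one known to us, rests on two duality theorems quoted from earlier papers: the unconstrained Apex theorem [5] and the Lagrangian theorem for canonical programs [4]. It joins them by means of a characterization of bounded minimum sets, a verification that the program is canonical, an accessibility lemma for multipliers, and an approximation along a maximizing sequence of the Lagrangian dual.

The proof below uses none of these. Apart from elementary linear algebra, it needs three facts:

a) A continuous function attains its minimum on a nonempty compact set, and hence on $R^n$ if it tends to $+\infty$ with $\|x\|$.

b) The gradient of a differentiable function on $R^n$ vanishes at a minimum point.

c) A differentiable convex function lies above its tangent planes.

In particular, it involves no separation theorem, conjugate function or sequence. The idea is to work throughout with inequalities of the form $L(x,\lambda)\ge\alpha+c\|x\|$, where $L$ is the Lagrangian and $c>0$. Such an inequality gives at once the Apex feasibility of $\lambda$ and a lower bound for the Apex value, so the multiplier never has to be repaired afterwards.

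The individual devices are known. The link between linear growth and small linear perturbations belongs to conjugate duality [10, Sections 14 and 27], and our two lemmas in Section 2 are a variant of Duffin's unconstrained theorem. Least squares residuals are used to prove linear theorems of the alternative by Dax [3] and by Contesse, Hiriart-Urruty and Penot [2]. Beltrami [1] and McShane [8] read multipliers from the minimizers of quadratic penalties, and a sum of squares containing a target value for the objective goes back to Morrison [9]. Adding a possibly vertical inequality to a nonvertical one is familiar from the proof of [10, Theorem 12.1]. The absence of a Lagrangian gap under boundedness assumptions is itself classical; see [4], [7] and [10, Section 30]. Our contribution is to combine these devices into a direct proof of the whole theorem.

Section 2 relates tangent planes to the above inequalities, Section 3 constructs the multiplier, and Section 4 deduces the theorem. Section 5, which is not needed for that proof, treats functions that are not finite everywhere.

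## 2. The unconstrained case

Let $F:R^n\to R$ be differentiable and convex. Given points $x_1,\dots,x_{n+1}$ of $R^n$, put

$$p_j=\nabla F(x_j),\qquad \phi_j=F(x_j)-p_j\cdot x_j .$$

Thus $\phi_j$ is the value of the Legendre function at $x_j$, and (c) reads

$$F(x)\ge \phi_j+p_j\cdot x\qquad\text{for all }x. \tag{2.1}$$

Let $w_1,\dots,w_{n+1}$ be the cofactors of the first row of the square matrix

$$\Delta=\begin{pmatrix}1&\cdots&1\\ p_1&\cdots&p_{n+1}\end{pmatrix}.$$

Cofactor expansion gives

$$\sum_j w_j=\det\Delta,\qquad \sum_j w_jp_j=0. \tag{2.2}$$

The points are *feasible for $F$* if every $w_j$ is positive. In that case $\Delta$ is nonsingular, so the points are distinct, and their *apex value* is

$$\psi=\sum_j w_j\phi_j\Big/\sum_j w_j .$$

We call a real number $\alpha$ a *conical bound* for $F$ if, for some $c>0$,

$$F(x)\ge\alpha+c\|x\|\qquad\text{for all }x.$$

All norms are Euclidean. The next two lemmas pass from feasible points to conical bounds and back.

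LEMMA 2.1. *If $x_1,\dots,x_{n+1}$ are feasible for $F$, then $\psi\le\inf F$, and $F$ has a conical bound.*

PROOF. Averaging (2.1) with the weights $w_j$ and using (2.2), we get $F(x)\ge\psi$.

Suppose that $p_j\cdot u\le0$ for all $j$. Since $\sum_j w_j\,p_j\cdot u=0$, every $p_j\cdot u$ is zero. Then $(0,u^T)\Delta=0$, so $u=0$. It follows by (a) that

$$c=\min_{\|u\|=1}\ \max_j\ p_j\cdot u>0,$$

and (2.1) gives $F(x)\ge\min_j\phi_j+c\|x\|$. ∎

LEMMA 2.2. *If $\alpha$ is a conical bound for $F$, then there are points feasible for $F$ with $\psi\ge\alpha$.*

PROOF. Let $F(x)\ge\alpha+c\|x\|$ and fix $0<t<c/\sqrt n$. With $e_1,\dots,e_n$ the standard basis, put

$$q_1=-t(e_1+\dots+e_n),\qquad q_{i+1}=te_i\quad(i=1,\dots,n).$$

Then $\|q_j\|<c$ and

$$F(x)-q_j\cdot x\ge\alpha+(c-\|q_j\|)\|x\| .$$

By (a), the left side has a minimum point $x_j$. By (b), $p_j=q_j$. The minimum value is therefore $\phi_j$, and so $\phi_j\ge\alpha$. Finally, $w_1=\det(tI)=t^n$, and the $i$th coordinate of $\sum_j w_jq_j=0$ gives $w_{i+1}=w_1$. Hence the points are feasible and $\psi\ge\alpha$. ∎

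## 3. The constrained case

Let $f,g_1,\dots,g_m:R^n\to R$ be differentiable and convex, and put $L(x,\lambda)=f(x)+\sum_i\lambda_ig_i(x)$. The primal program, its Lagrangian dual and its Apex dual are

$$MP=\inf\{f(x)\mid g_i(x)\le0,\ i=1,\dots,m\}, \tag{P}$$

$$MD=\sup_{\lambda\ge0}\ \inf_x L(x,\lambda), \tag{D}$$

$$MA=\sup\ \psi_\lambda(x_1,\dots,x_{n+1}). \tag{A}$$

In (A), the supremum is over all $\lambda\ge0$ and all points feasible for $L(\cdot,\lambda)$, and $\psi_\lambda$ is their apex value. The program (A) is *feasible* if at least one such choice exists. The program (P) is *consistent* if its constraints have a solution; otherwise $MP=+\infty$.

Since $L(x,\lambda)\le f(x)$ when $\lambda\ge 0$ and $x$ satisfies the constraints, Lemma 2.1 gives

$$MA\le MD\le MP. \tag{3.1}$$

The main step is to show that a conical bound can be raised above any level which (P) fails to reach.

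LEMMA 3.1. *Suppose that $L(\cdot,\bar\lambda)$ has a conical bound for some $\bar\lambda\ge0$. Let $\alpha$ be a real number for which the system*

$$f(x)\le\alpha,\qquad g_i(x)\le0\quad(i=1,\dots,m) \tag{3.2}$$

*has no solution. Then, for some $\lambda\ge0$, the function $L(\cdot,\lambda)$ has a conical bound greater than $\alpha$.*

PROOF. Put $h=(f-\alpha,g_1,\dots,g_m)$ and $\nu=(1,\bar\lambda)$, with coordinates numbered $0,\dots,m$. Since $\nu\cdot h=L(\cdot,\bar\lambda)-\alpha$, there are $b,c>0$ such that

$$\nu\cdot h(x)+b\ge c\,(1+\|x\|)\qquad\text{for all }x. \tag{3.3}$$

Let $h^+$ have the coordinates $\max(h_i,0)$, and consider the sum of squared violations

$$Q(x)=\|h^+(x)\|^2 .$$

As $\nu\ge0$, we have $\nu\cdot h\le\nu\cdot h^+\le\|\nu\|\sqrt Q$. So (3.3) shows that $Q$ tends to $+\infty$ with $\|x\|$, and by (a) it has a minimum point $z$. Put $\mu=h^+(z)$. Then $\mu\ge0$, and $\mu\ne0$ because $z$ does not solve (3.2).

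The function $\max(r,0)^2$ has derivative $2\max(r,0)$, so (b) gives $\sum_i\mu_i\nabla h_i(z)=0$. By (c), applied to the convex function $\mu\cdot h$,

$$\mu\cdot h(x)\ge\mu\cdot h(z)=\|\mu\|^2\qquad\text{for all }x. \tag{3.4}$$

Now let $\eta=\nu+b\mu/\|\mu\|^2$. Then $\eta\ge0$ and $\eta_0\ge1$, and (3.4) and (3.3) give

$$\eta\cdot h(x)\ge\nu\cdot h(x)+b\ge c\,(1+\|x\|).$$

Divide by $\eta_0$. With $\lambda_i=\eta_i/\eta_0$ and $s=c/\eta_0>0$, the result is

$$L(x,\lambda)\ge(\alpha+s)+s\|x\|\qquad\text{for all }x.\qquad ∎$$

## 4. Duality results

We can now prove Theorem 4.4 of [6].

THEOREM 4.1. (Duffin, Karney and Prisman [6]). *Let $f,g_1,\dots,g_m:R^n\to R$ be differentiable and convex, and suppose that (A) is feasible. Then $MA=MD=MP$. If (P) is consistent, this value is finite and is attained in (P).*

PROOF. By Lemma 2.1, some $L(\cdot,\bar\lambda)$ with $\bar\lambda\ge0$ has a conical bound. Lemmas 3.1 and 2.2 therefore show that, for every real $\alpha$,

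$$\text{if (3.2) has no solution, then } MA>\alpha. \tag{4.1}$$

This applies to every $\alpha<MP$. Hence $MA\ge MP$, and equality holds throughout (3.1).

If (P) is consistent, then $-\infty<MA=MP<+\infty$. By (4.1), the system (3.2) with $\alpha=MP$ must have a solution, and this solution attains $MP$. ∎

Consistency is left implicit in the attainment statement of [6]. It does not follow from the feasibility of (A), as $f(x)=x^2$, $g_1(x)=1$ shows. In such a case the theorem says that all three values are $+\infty$.

The corresponding statement in [6] about the Wolfe dual also follows. The value $MW$ of that dual is the supremum of $L(y,\lambda)$ subject to $\lambda\ge0$ and $\nabla_xL(y,\lambda)=0$.

COROLLARY 4.2. *Under the hypotheses of Theorem 4.1, $MW=MP$.*

PROOF. By (c), $MW\le MD$. Given a feasible solution of (A), Lemma 2.1 and (a) provide a minimum point $y$ of $L(\cdot,\lambda)$, with $L(y,\lambda)\ge\psi_\lambda$. By (b), $(y,\lambda)$ is feasible for the Wolfe dual. Thus $MA\le MW\le MD$, and Theorem 4.1 applies. ∎

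## 5. Remarks on restricted domains

A parenthetical note in [6, Section 3] also admits functions defined on only part of $R^n$, asking just that their domains meet. Read literally, this is not enough for the theorem.

EXAMPLE 1. Let $f(u,v)=u^2+v^2$ on the half-plane $v\le1$, and let $g_1(u,v)=4-u-v$. Then $MP=10$, attained only at $(3,1)$. The program (A) is feasible, with $\lambda=0$ and three points near the origin. The gradient of the Lagrangian is $(2u-\lambda,2v-\lambda)$. By the proof of Lemma 2.1, any feasible triple includes a gradient with positive second coordinate, which forces $\lambda<2$. Hence

$$\psi_\lambda\le L\big((\lambda/2,\lambda/2),\lambda\big)=4\lambda-\lambda^2/2<6,$$

and $MA<MP$. If the domain is instead $v<1$, then $MP$ is not attained either.

The gap arises because gradients miss some supporting planes at the boundary. The loss of attainment arises from a failure of lower semicontinuity. Once these two defects are excluded, our proof carries over.

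Give each function the value $+\infty$ outside its domain, let $X$ be the intersection of the domains, and take the infima in (P) and (D) over $X$. Call a convex function $k$ *steep* if it is differentiable in the interior of its domain and

$$\frac{k(y+t(x-y))-k(y)}{t}\to-\infty\qquad\text{as }t\downarrow0$$

whenever $x$ is an interior point of the domain and $y$ is a point of the domain which is not interior. This is a form of essential smoothness [10, Section 26]. It holds for differentiable convex functions with open domains, and for the function $-(x^2-1)^{1/2}$, $x\ge1$, of [6, Example 4].

THEOREM 5.1. *Let $f,g_1,\dots,g_m:R^n\to(-\infty,+\infty]$ be convex and lower semicontinuous, with $X$ nonempty. Consider either of the following settings:*

(i) *In (A), the $x_j$ are points of $X$, not necessarily distinct, and $p_j$ may be any subgradient at $x_j$ of $L(\cdot,\lambda)$ on $X$.*

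(ii) *All the functions are steep, the $x_j$ in (A) are interior points of $X$, and the $p_j$ are gradients.*

*If (A) is feasible, then the conclusions of Theorem 4.1 hold.*

PROOF. All inequalities are now required for $x\in X$. Lemma 2.1 and (3.1) are unchanged, since (2.1) still holds. Fact (a) remains true for lower semicontinuous functions.

In Lemma 3.1, $Q$ is lower semicontinuous and finite exactly on $X$, so it has a minimum point $z\in X$. Only (3.4) needs a new argument. For $x\in X$ and $0<t<1$, convexity and $h(z)\le\mu$ give $h(z+t(x-z))\le\mu+t(h(x)-\mu)$ in each coordinate. Therefore

$$\|\mu\|^2\le Q(z+t(x-z))\le\|\mu+t(h(x)-\mu)\|^2 .$$

Expanding, dividing by $t$ and letting $t\downarrow0$, we obtain $\mu\cdot h(x)\ge\|\mu\|^2$.

The multiplier given by Lemma 3.1 can be made positive in every coordinate. Indeed, a proper convex function on $R^n$ has an affine minorant [10, Section 12], so $\sum_ig_i(x)\ge-B(1+\|x\|)$ for some $B>0$. Adding $s/(2B)$ to each $\lambda_i$ preserves the last inequality of that proof, with $s/2$ in place of $s$.

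For this multiplier, $L(\cdot,\lambda)$ is lower semicontinuous on $R^n$ with domain $X$. Hence the minimum points $x_j\in X$ of Lemma 2.2 exist, and $q_j$ is a subgradient at $x_j$. This gives Lemma 2.2 for $L(\cdot,\lambda)$ in setting (i).

In setting (ii), $X$ has an interior point $\bar x$, because (A) is feasible. Suppose that $x_j$ is not interior to the domain of one of the functions. The difference quotient of that function from $x_j$ towards $\bar x$ tends to $-\infty$, while those of the other functions are bounded above by convexity. Every function has a positive coefficient in $L$, so this contradicts the minimality of $L(x,\lambda)-q_j\cdot x$ at $x_j$. Thus $x_j$ is interior to $X$, and $q_j$ is the gradient there.

In both settings (4.1) follows, and the proof ends as for Theorem 4.1. ∎
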